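\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOmega}{\widetilde{\Omega}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\regret}{\mathrm{Regret}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}

\title{Adaptive Pricing with Two Patient Parties: $T^{5/7}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koren, Livni and Mansour showed that a seller who posts one price a day to
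buyers with patience $\tau\ge1$ can guarantee regret $\tO(\tau^{1/3}T^{2/3})$
over $T$ days. The continuum of prices and the patience of the buyers each force
the exponent $2/3$, and together they cost no more. We show that this fails as
soon as a deal involves two prices, as it does for a broker who quotes an ask to
a buyer and a bid to a supplier. The minimax regret of the two-price problem is
$\tTheta(T^{2/3}+\tau^{2/7}T^{5/7})$. A single day of patience thus raises the
exponent from $2/3$ to $5/7$.

For any fixed number $d$ of prices we prove a lower bound of
$\tOmega(T(\tau/T)^{d/(4d-1)})$ and an upper bound of $\tO(T(\tau/T)^{1/4})$.
The case $d=1$ shows that the bound of Koren, Livni and Mansour is optimal in
both $\tau$ and $T$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

In adaptive pricing a seller faces a stream of $T$ buyers, learns only from
their reactions to her prices, and competes with the best fixed price in
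hindsight. Two features of this problem are known to be expensive. Searching a
continuum of prices costs regret of order $T^{2/3}$ \cite{KL03}. Patient buyers,
who look up to $\tau$ days ahead and take the lowest price they see, cost
$\tOmega(T^{2/3})$ even on a fixed finite menu of prices \cite{FKLMZ16}. The
straightforward way of handling both features gives $\tO(T^{3/4})$.

Koren, Livni and Mansour \cite{KLM17a} improved this to
$\tO(\tau^{1/3}T^{2/3})$. They treated patience as a cost proportional to the
distance that the price moves, and designed a bandit algorithm that moves
slowly. They also pointed out the striking consequence that the two obstacles do
not compound. Their later work \cite{KLM17b} suggests that this is no accident
of one dimension: for Lipschitz bandits on $[0,1]^d$, movement costs leave the
regret exponent unchanged for every $d$.

We ask how far the pricing result extends. Suppose that a deal needs the consent
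of $d$ parties, each of whom is quoted a price. For $d=2$ this covers two
customers who share one service, and also a broker who buys from a supplier and
sells to a buyer. Taken one at a time, the obstacles are no worse with two
prices than with one. The rate for impatient traders was recently found to be
$\tTheta(T^{2/3})$ \cite{CLM26c}, and batching gives $\tO(T^{2/3})$ for patient
traders on a fixed finite menu when $\tau$ is constant \cite{ADT12,FKLMZ16}.

Our main result is that with two prices the obstacles do compound. The minimax
regret is
\[
\tTheta\big(T^{2/3}+\tau^{2/7}T^{5/7}\big)\qquad\text{for all }0\le\tau\le T .
\]
The lower bound holds even if the seller sees the patience and the decision of
each party. The upper bound uses one bit a day, namely whether a deal was made.

The lower bound extends to $d$ prices, with exponent $(3d-1)/(4d-1)$ in $T$.
For $d=1$ it matches the bound of \cite{KLM17a}, including the factor
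$\tau^{1/3}$. As $d$ grows, the exponents $\frac23,\frac57,\frac8{11},\dots$
tend to $\frac34$, and we show that $\frac34$ is attainable for every fixed $d$.
We do not determine the exact exponent for $d\ge3$. Our upper bounds use the
minimax theorem, and we do not claim that they are attained by efficient
algorithms.

\subsection{Related Work}

Regret against patient buyers was introduced by Feldman et al.\ \cite{FKLMZ16},
whose lower bound is a reduction from bandits with switching costs. To our
knowledge, the optimality of the factor $\tau^{1/3}$ in \cite{KLM17a} had not
been established. Mashiah, Attias and Mansour \cite{MAM22} study stochastic
patient buyers. All of these works concern a single price.

The lower bound for switching costs is due to Dekel, Ding, Koren and Peres
\cite{DDKP14}, and Gan \cite{Gan26} recently found the exact logarithmic factor.
We use the multi-scale random walk of \cite{DDKP14} together with its analysis.
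That this bound can be applied to a packing of a metric space was shown in
\cite{KLM17b}. Our instance perturbs an equal-revenue distribution, following
Kleinberg and Leighton \cite{KL03}. The perturbation has alternating signs on
the corners of a small box, a device familiar from bilateral trade
\cite{CCCFL23}.

For impatient parties with i.i.d.\ values, Castiglioni, Lunghi and Marchesi
obtained regret $\tO(T^{3/4})$ for every fixed $d$ \cite{CLM26a}. For $d=2$ they
improved this \cite{CLM26b} and then reached $\tO(T^{2/3})$ \cite{CLM26c}.
Br\"ustle et al.\ \cite{BDFL26} determine the rates of the impatient two-price
problem under several models of the values. Our proof covers $\tau=0$ with
adversarial values, which makes the separation self-contained, but we claim no
novelty for that case. The exponent $5/7$ has also appeared in a lower bound for
a different problem, gain from trade under global budget balance \cite{BCCF24}.

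Our upper bounds combine the information-theoretic analysis of Russo and Van Roy
\cite{RV16} with minimax duality, as in Bubeck et al.\ \cite{BDKP15}. The
interpolation identity in Section~\ref{sec:interp} is a variant of the
sparse-grid combination formula \cite{GSZ92}, arranged so that it uses only
nearly optimal points.

\section{Setup and Formal Statement of Results}

\subsection{Adaptive Pricing with Several Prices}

Fix $d\ge1$, a horizon $T\ge2$, a maximal patience $\tau\in\{0,\dots,T\}$ and a
cost $c\in[0,\frac12]$, all known to the seller. A deal at the price vector
$x\in[0,1]^d$ earns her
\[
r(x)=\frac1d\sum_{i=1}^d x(i)-c .
\]
Inequalities between vectors are coordinatewise. Constants in $O(\cdot)$ and
$\Omega(\cdot)$ depend only on $d$.

An oblivious adversary chooses $T$ groups of $d$ members each. Member $i$ of
group $t$ has a value $v_t(i)\in[0,1]$ and a patience
$\tau_t(i)\in\{0,\dots,\tau\}$. The seller begins by posting
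$x_1,\dots,x_\tau\in[0,1]^d$. On day $t$ she posts $x_{t+\tau}$, and then group
$t$ arrives. Member $i$ faces the \emph{effective price}
\[
\hat x_t(i)=\min\{x_s(i): t\le s\le t+\tau_t(i)\},
\]
and accepts if $\hat x_t(i)\le v_t(i)$. A deal is made if all members accept.
The regret of a randomized seller is
\[
\regret=\sup_{x\in[0,1]^d}\sum_{t=1}^T r(x)\ind{x\le v_t}
-\E\bigg[\sum_{t=1}^T r(\hat x_t)\ind{\hat x_t\le v_t}\bigg].
\]
With \emph{one-bit feedback} the seller learns, at the end of day $t$, whether
group $t$ made a deal. With \emph{rich feedback} she learns the patience and the
decision of each of its members, and hence also her revenue.

The case $d=1$, $c=0$ is the problem of \cite{KLM17a}, where the seller observes
her revenue. The broker's problem is the case $d=2$, $c=\frac12$. There $x(1)$
is the ask, $1-x(2)$ is the bid, $v(1)$ is the buyer's value, $1-v(2)$ is the
supplier's cost, and $r(x)$ is half of the spread. We place no constraint on the
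sign of the spread.

\subsection{Results}

Our first result is the lower bound.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ and every seller with rich feedback, there is a sequence of
groups on which
\[
\regret=\Omega\bigg(\frac{T^{2/3}+\tau^{\frac{d}{4d-1}}\,T^{\frac{3d-1}{4d-1}}}{\log T}\bigg).
\]
\end{theorem}

For $d=1$ and $\tau\ge1$ this is matched by \cite[Theorem~3]{KLM17a}. We match
it for $d=2$.

\begin{theorem}\label{thm:two}
For $d=2$ there is a seller with one-bit feedback who guarantees, on every
sequence of groups,
\[
\regret=O\big((T^{2/3}+\tau^{2/7}T^{5/7})\log^3T\big).
\]
\end{theorem}

The last result shows that the exponents in Theorem~\ref{thm:lower} have the
correct limit.

\begin{theorem}\label{thm:many}
For every fixed $d$ and every $\tau\ge1$ there is a seller with one-bit feedback
who guarantees $\regret=\tO(\tau^{1/4}T^{3/4})$ on every sequence of groups.
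\end{theorem}

\section{Overview of the approach and techniques}

This section is informal. The proofs are in Sections~\ref{sec:lower}
and~\ref{sec:upper}.

\paragraph{Few hiding places, far apart.}
Take a grid with $M$ prices per coordinate, and a distribution of values under
which all $M^d$ price vectors earn the same revenue. Every grid point can be
given mass of order at least $\eps=M^{-d}$. Rearranging this much mass around a
point raises its revenue by about $\eps$ and changes no other revenue. Thus in
every dimension we get $1/\eps$ places in which to hide the optimum, and this
count leads to $T^{2/3}$. What depends on $d$ is the distance between these
places. A tour through all of them has length $M^{d-1}$, which is bounded only
for $d=1$.

\paragraph{From patience to movement costs.}
In \cite{KLM17a} movement is an upper bound on the damage done by patience, and
we need the converse. This requires care, because a one-day price rise is cheap
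and might reveal a lot. We therefore put all the information in groups of
patience $\tau$, who react only to the sliding minimum of the prices. The other
groups make the seller pay for the difference between her current price and this
minimum. The total payment is at least of order $\tau$ times the distance that
the minimum descends. A random walk in the demand then forces the seller to make
about $\eps^{-2}$ tours. Equating $\eps T$ with $\tau M^{d-1}\eps^{-2}$ gives
$M^{4d-1}=T/\tau$.

\paragraph{Touring a test set.}
For the upper bound the seller holds a belief about the values, and wants to
check that no price beats her favorite by $\eps$. For $d=2$ we find
$\tO(1/\eps)$ price vectors that suffice for this check, and whose
suboptimalities add up to only $\tO(1)$. They admit a tour of length
$\tO(\eps^{-1/2})$, just as in the lower bound. The seller makes one tour per
epoch, starting at a random phase. Each tour costs $\tO(\tau\eps^{-1/2})$, and
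$\tO(\eps^{-2})$ tours are enough.

\paragraph{Staying near the optimum.}
The difficulty in building the test set is that clearly suboptimal prices are
too expensive to test. We use the fact that on a rectangle of small mass, the
revenue is almost a sum of a function of $x(1)$ and a function of $x(2)$. If two
points of such a rectangle are nearly optimal, then so are the two points
obtained by exchanging their second coordinates. Logarithmically many exchanges
express the demand at any nearly optimal point through a small common pool of
nearly optimal points.

\section{The Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $M\ge2$ be an integer, to
be chosen later, and set
\[
G=\Big\{1-\frac{j}{4M}:0\le j<M\Big\},\quad K=G^d,\quad
\eps=\frac{(8dM)^{-d}}{24},\quad \alpha=\frac1{8d},\quad
w=\lfloor\log_2T\rfloor+1 .
\]
Let $\rho=\min_{x\in K}r(x)$, so that $\frac14<\rho\le r\le1$ on $K$. Write
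$\one=(1,\dots,1)$. The construction starts from an equal-revenue distribution,
whose existence is proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:equal}
There is a distribution $\mu_0$ on $K$ with $\sum_{u\ge x}\mu_0(u)=\rho/r(x)$
for all $x\in K$. It satisfies $\mu_0(\one)\ge\frac14$, and $\mu_0(u)\ge2\eps$
for all $u\in K$.
\end{lemma}

For $\chi,u\in K$ define the perturbation
\[
\beta_\chi(u)=\frac{\rho}{r(\chi)}\prod_{i=1}^d
\Big(\ind{u(i)=\chi(i)}-\ind{u(i)=\chi(i)-\tfrac1{4M}}\Big).
\]
Then $|\beta_\chi|\le1$. For $y\in K$, the sum of the $i$th factor over
$u(i)\ge y(i)$ is $\ind{y(i)=\chi(i)}$, so
\begin{equation}\label{eq:bump}
\sum_{u\ge y}\beta_\chi(u)=\frac{\rho}{r(y)}\ind{y=\chi}.
\end{equation}

The adversary is given in Figure~\ref{fig:adv}. There $\clip$ is the projection
onto $[-\frac12,\frac12]$, and $\pi(t)$ is $t$ with its lowest nonzero binary
digit cleared. For $\xi\in\{0,1\}^d$, $\sgn(\xi)$ is $1$ if $\xi$ has an even
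number of zeros and $-1$ otherwise. Since $0\le\eps_t\le\eps$,
Lemma~\ref{lem:equal} gives $|b_t|\le1$, so step (3b) is well defined.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item Draw $\chi\in K$ uniformly. Independently, let $W_0=0$ and
$W_t=W_{\pi(t)}+\zeta_t$, where the $\zeta_t$ are independent centered Gaussians
of variance $\sigma^2=1/(128w)$.
\item Set $\eps_t=\clip(W_t+\eps)-\clip(W_t)$ and
$b_t(u)=\clip(W_t)+\eps_t\beta_\chi(u)/\mu_0(u)$.
\item Given $(W,\chi)$, generate the groups independently. For group $t$ draw
$u\sim\mu_0$, and then:
\begin{enumerate}[label=(3\alph*),nosep]
\item With probability $1-\alpha$, form a \emph{background group}. Set $v_t=u$.
All members have patience $\tau$ if $u=\one$, and patience $0$ otherwise.
\item With probability $\alpha$, form a \emph{signal group}. Draw
$\xi\in\{0,1\}^d$ with probability $2^{-d}(1+b_t(u)\sgn(\xi))$ and set
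$v_t(i)=\xi(i)u(i)$. All members have patience $\tau$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{The random sequence of groups.}\label{fig:adv}
\end{figure}

It suffices to bound from below the expected regret on this random sequence.
Throughout the section, $y_t$ denotes the coordinatewise minimum of
$x_t,\dots,x_{t+\tau}$. These prices are all posted before group $t$ arrives, so
they are independent of that group given $(W,\chi)$.

\subsection{Revenue and feedback}

We first show that prices outside the grid are of no use.

\begin{lemma}\label{lem:round}
For every seller with rich feedback there is one who posts only prices in $K$
and has at least the same expected revenue.
\end{lemma}

\begin{proof}
The new seller simulates the old one and rounds every coordinate up to $G$.
Rounding commutes with taking minima. All values lie in $\{0\}\cup G$, so a
member's decision changes only if his value and his old effective price are both
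$0$. A member whose old effective price is $0$ always accepts it. The new seller
sees each member's patience, so she can compute the old seller's feedback.

If the old $y_t$ has no zero coordinate, then group $t$ makes a deal with both
sellers or with neither, and the new prices are no lower. Suppose that it has a
zero coordinate. Background groups still decide as before, and one with values
$\one$ now yields at least $\frac3{4d}$ more. From a signal group the old seller
earns at most $1$ and the new one at least $0$. The expected change is at least
$(1-\alpha)\cdot\frac14\cdot\frac3{4d}-\alpha\ge0$.
\end{proof}

From now on all prices are in $K$. The next lemma identifies $y_t$ as the arm
pulled in a bandit problem.

\begin{lemma}\label{lem:feedback}
Given $W$, $\chi$, the past and the prices $x_t,\dots,x_{t+\tau}$, the law of
the feedback on day $t$ is a fixed function of $x_t$, $y_t$ and
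\[
O_t=W_t+\eps\ind{y_t=\chi}.
\]
Moreover, with $\gamma=\alpha2^{-d}/4$, the expected regret is at least
\begin{equation}\label{eq:regret}
\gamma\,\E\bigg[\sum_{t=1}^T\Big(r(x_t)-r(y_t)+\eps_t\ind{y_t\ne\chi}\Big)\bigg].
\end{equation}
\end{lemma}

\begin{proof}
The law of a background group does not involve $(W,\chi)$. Consider a signal
group. If $u\ge y_t$, its vector of decisions is $\xi$. For any other $u$, this
vector is a function of a proper subset of the bits of $\xi$, and such a subset
is uniformly distributed whatever $b_t(u)$ is. By Lemma~\ref{lem:equal} and
\eqref{eq:bump},
\[
\sum_{u\ge y_t}\mu_0(u)b_t(u)
=\frac{\rho}{r(y_t)}\big(\clip(W_t)+\eps_t\ind{y_t=\chi}\big)
=\frac{\rho}{r(y_t)}\clip(O_t).
\]
The probability of a decision vector $\xi'$ is therefore its probability under
$b_t\equiv0$, plus $2^{-d}\sgn(\xi')\rho\clip(O_t)/r(y_t)$. This proves the
first claim.

In particular, a signal group makes a deal with probability
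$2^{-d}\rho(1+\clip(O_t))/r(y_t)$. Background groups would yield $\rho$ on
average if they all faced $x_t$, but those with values $\one$ face $y_t$. The
conditional expected revenue on day $t$ is thus
\[
(1-\alpha)\Big(\rho-\mu_0(\one)\big(r(x_t)-r(y_t)\big)\Big)
+\alpha2^{-d}\rho\big(1+\clip(O_t)\big).
\]
The fixed price $\chi$ earns
$(1-\alpha)\rho+\alpha2^{-d}\rho(1+\clip(W_t+\eps))$. Subtract, and use
$r(x_t)\ge r(y_t)$ and $\rho,\mu_0(\one)\ge\frac14$.
\end{proof}

\subsection{From patience to movement costs}

Let $T'=\lceil T/2\rceil$, and let $N$ be the number of \emph{switches}, that
is, of days $t<T'$ with $y_{t+1}\ne y_t$. We show that the first part of
\eqref{eq:regret} charges about $\tau/M$ per switch.

\begin{lemma}\label{lem:move}
If $1\le\tau\le T/2$, then every sequence of prices in $K$ satisfies
\[
\sum_{s=1}^T\big(r(x_s)-r(y_s)\big)\ge\frac{\tau}{8dM}(N-dM).
\]
\end{lemma}

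\begin{proof}
Fix a coordinate $i$ and a threshold $\theta\in G$. Call $t<T'$ a descent if
$y_{t+1}(i)\le\theta<y_t(i)$, and an ascent if $y_t(i)\le\theta<y_{t+1}(i)$. At
a descent, $x_s(i)>\theta$ for $t\le s\le t+\tau$, while
$x_{t+\tau+1}(i)\le\theta$. Hence each of the $\tau$ days $s=t+1,\dots,t+\tau$
satisfies $s\le T$ and
\begin{equation}\label{eq:straddle}
y_s(i)\le\theta<x_s(i).
\end{equation}
Such a day $s$ determines $t$, because $t+\tau+1$ is the first day after $s$ on
which the $i$th price is at most $\theta$. So different descents for the pair
$(i,\theta)$ give disjoint sets of days.

Let $D$ be the number of descents, summed over all pairs $(i,\theta)$. For a
given $s$, exactly $4dM(r(x_s)-r(y_s))$ pairs satisfy \eqref{eq:straddle}. The
sum in the lemma is therefore at least $\tau D/(4dM)$. For each pair, ascents
and descents alternate. Every switch is an ascent or a descent for some pair, so
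$N\le2D+dM$.
\end{proof}

\subsection{Bounding the information}

A \emph{player} is a randomized rule that picks $y_1,\dots,y_{T'}\in K$ in turn,
and sees $O_t$ after picking $y_t$. The following lemma is the argument of
\cite{DDKP14} with our parameters.

\begin{lemma}\label{lem:info}
Let $N_0=16d^2M^{3d}/w^2$, and assume $N_0\ge1$. A player who never makes more
than $N_0$ switches has
$\E\big[\sum_{t\le T'}\eps_t\ind{y_t\ne\chi}\big]\ge\eps T'/8$.
\end{lemma}

\begin{proof}
We may assume that the player is deterministic. Each $W_t$ is a sum of at most
$w$ increments, one for each nonzero binary digit of $t$. Each day lies in at
most $w$ of the intervals $(\pi(t),t]$, since these have at most $w$ different
lengths and intervals of equal length are disjoint.

Let $\mathcal Q_z$ be the law of $O_1,\dots,O_{T'}$ given $\chi=z$, and let
$\mathcal Q_0$ be their law when $O_t=W_t$. Put $O_0=0$, and let $y_0$ be a
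dummy point outside $K$. Given the earlier observations, $O_t-O_{\pi(t)}$ is
Gaussian with variance $\sigma^2$. Its mean is $0$ under $\mathcal Q_0$ and
$\eps(\ind{y_t=z}-\ind{y_{\pi(t)}=z})$ under $\mathcal Q_z$. The latter is
nonzero for at most two points $z$, and only if $(\pi(t),t]$ contains a day $s$
with $y_s\ne y_{s-1}$. There are at most $N_0+1\le2N_0$ such days. By the chain
rule,
\[
\sum_{z\in K}\mathrm{KL}(\mathcal Q_0\,\|\,\mathcal Q_z)
\le\frac{\eps^2}{2\sigma^2}\cdot2\cdot2N_0w
=4096\,d^2M^{3d}\eps^2\le\frac{|K|}{8},
\]
where we used $\eps\le M^{-d}/(192d)$. By the inequalities of Pinsker and
Jensen, the total variation distance between $\mathcal Q_0$ and $\mathcal Q_z$
is at most $\frac14$ on average over $z$. Hence
$\Pr[y_t=\chi]\le\frac1{|K|}+\frac14\le\frac34$.

The variance of $W_t$ is at most $\frac1{128}$, so
$\Pr[|W_t|>\frac14]\le\frac18$. When $|W_t|\le\frac14$ we have $\eps_t=\eps$.
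Thus $\eps_t\ind{y_t\ne\chi}=\eps$ with probability at least $\frac18$.
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:feedback} a player can simulate the seller. It picks the
seller's $y_t$, sees $O_t$, and samples the feedback from the correct law. This
preserves the joint law of $W$, $\chi$ and the prices. Let
$\tilde y_1,\dots,\tilde y_{T'}$ be the choices of a second player, who does the
same but stops moving for good when another switch would exceed $N_0$. On the
event $N\le N_0$ we have $\tilde y_t=y_t$ for all $t\le T'$.

We will choose $M$ so that $N_0\ge1$ and, for every outcome,
\begin{equation}\label{eq:dominate}
\sum_{t=1}^T\Big(r(x_t)-r(y_t)+\eps_t\ind{y_t\ne\chi}\Big)
\ge\sum_{t=1}^{T'}\eps_t\ind{\tilde y_t\ne\chi}.
\end{equation}
Lemmas~\ref{lem:feedback} and~\ref{lem:info} then give expected regret at least
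$\gamma\eps T'/8=\Omega(T/M^d)$. Since $r(x_t)\ge r(y_t)$ and $\eps_t\ge0$,
inequality \eqref{eq:dominate} holds whenever $N\le N_0$.

First take $M=\lceil w^{1/d}T^{1/(3d)}\rceil$. Then $N_0\ge T$, so $N\le N_0$
always. The regret is $\Omega(T^{2/3}/w)$.

Next suppose that $1\le\tau\le T/2$, and take
$M=\lceil w^{1/d}(T/\tau)^{1/(4d-1)}\rceil$. Then $M^{3d-1}\ge w^2$, which gives
$N_0\ge2dM$. Also $M^{4d-1}\ge w^2T/\tau$. If $N>N_0$, then by
Lemma~\ref{lem:move} the left side of \eqref{eq:dominate} is at least
\[
\frac{\tau N_0}{16dM}=\frac{d\,\tau M^{3d-1}}{w^2}\ge\frac{T}{M^d}\ge\eps T' .
\]
So \eqref{eq:dominate} holds in this case too, and the regret is
$\Omega(T(\tau/T)^{d/(4d-1)}/w)$.

If $\tau>T/2$, apply the last bound with maximal patience
$\lfloor T/2\rfloor\ge\tau/3$. A seller who posts $\tau$ days ahead is also a
valid seller for that game. The theorem follows by taking the larger of the two
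bounds.
\end{proof}

\subsection{The equal-revenue distribution}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:equal}]
For $s>0$ let $\phi_s(1)=e^{-s/d}$, and let
$\phi_s(\theta)=e^{-s\theta/d}(1-e^{-s/(4dM)})$ for the other $\theta\in G$. The
sum of $\phi_s(\theta')$ over $\theta'\ge\theta$ telescopes to $e^{-s\theta/d}$.
Define
\[
\mu_0(u)=\rho\int_0^\infty e^{sc}\prod_{i=1}^d\phi_s(u(i))\,ds .
\]
Then $\sum_{u\ge x}\mu_0(u)=\rho\int_0^\infty e^{-sr(x)}ds=\rho/r(x)$. At the
lowest point of $K$ this says that the total mass is $1$. At $\one$ it gives
$\mu_0(\one)\ge\rho$. Finally, $r\le1$ and $1-e^{-z}\ge z/2$ for $z\in[0,1]$, so
\[
\mu_0(u)\ge\rho\int_1^\infty e^{-s}\big(1-e^{-1/(4dM)}\big)^d\,ds
\ge\frac{(8dM)^{-d}}{4e}\ge2\eps .\qedhere
\]
\end{proof}

\section{The Upper Bounds}\label{sec:upper}

In this section we prove Theorems~\ref{thm:two} and~\ref{thm:many}. Let $n=2^m$
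with $m\ge1$, and let $P=\{0,\frac1n,\dots,1-\frac1n\}^d$. For a distribution
$\mu$ on $P$ and $x\in P$, define
\[
F_\mu(x)=\mu(\{v:v\ge x\}),\quad f_\mu(x)=r(x)F_\mu(x),\quad
f_\mu^*=\max_{P}f_\mu,\quad \gap_\mu(x)=f_\mu^*-f_\mu(x).
\]
The top point of $P$ has $r\ge0$, so $0\le f_\mu^*\le1$ and $f_\mu$ has a
maximizer with $r\ge0$.

A set $Z\subseteq P$ is an \emph{$L$-test set} for $\mu$ if it contains a
maximizer of $f_\mu$, and every distribution $\nu$ on $P$ satisfies
\begin{equation}\label{eq:test}
f_\nu^*\le f_\mu^*+L\max_{z\in Z}|F_\nu(z)-F_\mu(z)|+\frac1n .
\end{equation}
Its \emph{total gap} is $\sum_{z\in Z}\gap_\mu(z)$. A \emph{tour} is a cyclic
ordering of $Z$. Its \emph{crossing number} is the maximum, over coordinates $i$
and real $\theta$, of the number of steps $z\to z'$ with $z'(i)\le\theta<z(i)$.

\subsection{From test sets to regret}

\begin{lemma}\label{lem:reduction}
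Let $L,\kappa\ge1$. Suppose that every distribution on $P$ has an $L$-test set
with at most $q$ points, total gap at most $\Gamma$, and a tour of crossing
number at most $\kappa$. Then for every integer $B\ge(\tau+1)q$ there is a
seller with one-bit feedback who guarantees
\[
\regret=O\Big(L\sqrt{mBT}+\big((\tau+1)\Gamma+\tau\kappa\big)\frac TB+\frac Tn\Big).
\]
\end{lemma}

\begin{proof}
Each day adds at most $2$ to the regret, so we may assume $B\le T$. The seller
posts only prices in $P$. The benchmark may be restricted to prices with
$r\ge0$, and rounding such a price down to $P$ loses at most $1/n$ a day. It is
therefore enough to compete with $P$. Rounding the values down to $P$ now
changes no decision, and the game becomes finite. By the minimax theorem it
suffices to bound the expected regret when the sequence of groups is drawn from
an arbitrary known prior. Let $X^*$ be the best point of $P$ for the drawn
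sequence, with ties broken by a fixed rule.

\emph{The seller.} Divide time into epochs of $B+\tau$ days. Call the first $B$
groups of each complete epoch \emph{counted}. The other groups add
$O(\tau T/B+B)$ to the regret, which is within the claimed bound. After the last
complete epoch the prices are arbitrary.

Fix a complete epoch. Let $H$ consist of the seller's random choices for the
earlier epochs and the feedback from their counted groups. If the epoch starts
on day $s$, these groups have all arrived by day $s-\tau-1$. So $H$ is known
when $x_s$ has to be posted. Let $\hat\mu$ be the empirical distribution of the
values of the epoch's counted groups, and put
\[
\mu=\E[\hat\mu\mid H],\qquad\nu=\E[\hat\mu\mid H,X^*].
\]
The seller takes a test set $Z$ and a tour for $\mu$. She forms a cyclic
schedule $p_0,\dots,p_{B-1}$ that follows the tour and gives each point $\tau+1$
consecutive slots. The remaining slots prolong the stay at a maximizer of
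$f_\mu$. She draws $U$ uniformly from $\{0,\dots,B-1\}$, and her price for day
$j=0,\dots,B+\tau-1$ of the epoch is $p_{(j+U)\bmod B}$.

\emph{Revenue.} Condition on $H$ and on the sequence of groups. A counted group
$t$ arrives in a uniformly random slot, and its window lies inside the epoch.
The event $\hat x_t(i)\le\theta<x_t(i)$ requires one of the next $\tau$ steps of
the schedule to cross $\theta$ downwards. Its probability is thus at most
$\tau\kappa/B$. Taking $\theta=v_t(i)$ shows that
$\ind{\hat x_t\le v_t}\ne\ind{x_t\le v_t}$ with probability at most
$d\tau\kappa/B$. Integrating over $\theta\in[0,1]$ gives
$\E[r(x_t)-r(\hat x_t)]\le\tau\kappa/B$. Hence, given $H$, the expected revenue
from the counted groups is at least
\[
\sum_{j=0}^{B-1}f_\mu(p_j)-(d+1)\tau\kappa
\ge Bf_\mu^*-(\tau+1)\Gamma-(d+1)\tau\kappa .
\]
On the same groups $X^*$ earns $B\,\E[f_\nu(X^*)\mid H]$ in expectation. Let
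$\eta=\max_{z\in Z}|F_\nu(z)-F_\mu(z)|$. By \eqref{eq:test}, the expected regret
on these groups is at most
\begin{equation}\label{eq:epoch}
BL\,\E[\eta]+B/n+(\tau+1)\Gamma+(d+1)\tau\kappa .
\end{equation}

\emph{Information.} For $z\in Z$ let $Y_z$ be the feedback from the counted
group that arrives in the first slot of the stay at $z$. This group sees no
price other than $z$. Its index is uniform among the $B$ counted groups, even
given $H$ and the sequence. Therefore
\[
\E[Y_z\mid H,X^*]=F_\nu(z),\qquad\E[Y_z\mid H]=F_\mu(z).
\]
So the laws of $Y=(Y_z)_{z\in Z}$ given $(H,X^*)$ and given $H$ are at total
variation distance at least $\eta$. By Pinsker's inequality, the conditional
mutual information satisfies $I(X^*;Y\mid H)\ge2\E[\eta^2]$.

The history of the next epoch determines both $H$ and $Y$. By the chain rule,
the sum of $2\E[\eta^2]$ over the epochs is at most the entropy of $X^*$, which
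is at most $dm$. There are at most $T/B$ complete epochs, so by Cauchy--Schwarz
the sum of $\E[\eta]$ is at most $\sqrt{dmT/B}$. Summing \eqref{eq:epoch} proves
the lemma.
\end{proof}

\subsection{Interpolating from nearly optimal points}\label{sec:interp}

We now let $d=2$. Consider a finite grid $A=A_1\times A_2$ in the plane. For a
function $\phi$ on $A$ and a rectangle $Q=[a,a']\times[b,b']$ with corners in
$A$, write
\[
\square\phi(Q)=\phi(a,b)-\phi(a',b)-\phi(a,b')+\phi(a',b').
\]
A rectangle is \emph{elementary} if its sides join consecutive elements of $A_1$
and of $A_2$. Note that $\square\phi(Q)$ is the sum of $\square\phi$ over the
elementary rectangles in $Q$. Weights on elementary rectangles are extended to
all rectangles by summation in the same way.

In the next lemma, $g$ will be the gap and $h$ will be $F_\nu-F_\mu$. Only a
one-sided bound on $\square h$ is available, because $\nu$ is arbitrary.

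\begin{lemma}\label{lem:interp}
Let $\delta,\lambda>0$, and assume $|A_1|\le2^m$ and $|A_1|,|A_2|\le3/\delta$.
Let $\omega\ge0$ be weights on the elementary rectangles, of total at most $3$.
Let $g:A\to[0,\infty)$ satisfy $|\square g|\le\omega$, and put
$S=\{x\in A:g(x)\le\lambda\}$. There is a set $Z\subseteq A$ of at most
$60m^2/\delta$ points such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $g\le m(\lambda+\delta)$ on $Z$;
\item if $h:A\to\mathbb R$ satisfies $\square h\ge-\omega$, and $|h|\le\eta$ on
$Z$, then $|h|\le m(6\eta+\delta)$ on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Cells.} Build a tree over $A_1$ whose nodes at level $j=0,\dots,m$ are the
consecutive blocks of $2^j$ elements. The last block of a level may be shorter.
To each node $I$ we assign a partition of $A_2$ into intervals $J$, and we call
the sets $I\times J$ the \emph{cells} of that level. The weight of $I\times J$
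means the weight of its bounding rectangle.

A leaf gets the trivial partition, and the root gets the partition into
singletons. Their cells have weight $0$. For any other node $I$, scan $A_2$
upwards, and make a cut whenever including the next element would raise the
weight of the current cell above $\delta$. This makes at most
$\omega(I\times A_2)/\delta$ cuts. Then add all cuts of the children of $I$.

Every cell has weight at most $\delta$. The scans at one level make at most
$3/\delta$ cuts in total, so a level $j<m$ has at most
$|A_1|+3j/\delta\le3m/\delta$ cells. Level $m$ has at most $3/\delta$. There are
thus at most $6m^2/\delta$ cells.

Let $R_j(x)=I_j(x)\times J_j(x)$ be the cell of level $j$ that contains $x$. As
$j$ goes from $0$ to $m$, the set $I_j(x)$ grows from $\{x(1)\}$ to $A_1$, and
$J_j(x)$ shrinks from $A_2$ to $\{x(2)\}$. For $1\le j\le m$ call
\[
E_j(x)=R_{j-1}(x)\cap R_j(x)=I_{j-1}(x)\times J_j(x)
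\]
a \emph{link} of level $j$. Each cell of level $j\ge1$ is the disjoint union of
at most two links of that level. In every link that meets $S$, fix a
representative point of $S$. Let $\bar S\supseteq S$ be the set of points all of
whose $m$ links meet $S$.

\emph{Exchanges.} Write $x\star x'=(x(1),x'(2))$. Suppose that $x$ and $x'$ lie
in the same cell of level $j$. By the nesting above, $x\star x'$ has the same
cells as $x$ at levels $0,\dots,j$, and the same cells as $x'$ at levels
$j,\dots,m$. So each of its links is a link of $x$ or of $x'$. In particular,
$x,x'\in\bar S$ implies $x\star x'\in\bar S$. It follows that $\bar S\cap R$ is
a product set for every cell $R$. If it is nonempty, the corners of its bounding
rectangle $\hat R$ belong to $\bar S$.

Fix $x\in\bar S$. Let $s_j$ be the representative of $E_j(x)$, and let
$u_j=x\star s_j$. Then $u_1=s_1$ and $u_m=x$. For $1\le j<m$, the points $x$,
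$s_j$ and $s_{j+1}$ lie in $\bar S\cap R_j(x)$. Hence so do
\[
u_j,\qquad u_{j+1},\qquad s_{j+1},\qquad s_{j+1}\star s_j .
\]
These four points are the corners of a possibly degenerate rectangle
$Q_j\subseteq\hat R_j(x)$. Every function $\phi$ therefore satisfies
$\phi(u_{j+1})-\phi(u_j)=\phi(s_{j+1})-\phi(s_{j+1}\star s_j)\pm\square\phi(Q_j)$.
Summing over $j$ gives
\begin{equation}\label{eq:identity}
\phi(x)=\sum_{j=1}^m\phi(s_j)-\sum_{j=1}^{m-1}\phi(s_{j+1}\star s_j)
+\sum_{j=1}^{m-1}\pm\,\square\phi(Q_j).
\end{equation}

\emph{The set $Z$.} Let $Z$ consist of all representatives, all points
$s_{j+1}\star s_j$ that arise from some $x\in\bar S$, and the corners of all
rectangles $\hat R$. Then $Z\subseteq\bar S$. The link $E_{j+1}(x)$ determines
$R_j(x)$, which leaves at most two choices for $E_j(x)$. So $Z$ has at most
$2+4+4$ points per cell, and $|Z|\le60m^2/\delta$.

Apply \eqref{eq:identity} to $g$. We have $g(s_j)\le\lambda$, $g\ge0$ and
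$|\square g(Q_j)|\le\delta$. Hence $g\le m(\lambda+\delta)$ on all of $\bar S$,
which proves (i).

For (ii), first note that $\square h(Q_j)\ge-\delta$. The elementary rectangles
of $\hat R_j(x)$ outside $Q_j$ also contribute at least $-\delta$ in total, so
\[
\square h(Q_j)\le\square h(\hat R_j(x))+\delta\le4\eta+\delta .
\]
Applying \eqref{eq:identity} to $h$ now gives $|h(x)|\le2m\eta+m(4\eta+\delta)$.
\end{proof}

\subsection{Test sets for two prices}

We apply Lemma~\ref{lem:interp} once for each scale of the gap. A price with a
large gap needs to be checked only coarsely, and this keeps the total gap small.

\begin{lemma}\label{lem:test}
For $d=2$, every distribution $\mu$ on $P$ has a $6m$-test set with $O(m^3n)$
points, total gap $O(m^5)$, and a tour of crossing number $O(\sqrt{m^3n})$.
\end{lemma}

\begin{proof}
\emph{One scale.} Fix $\Delta\in\{1,\frac12,\frac14,\dots,\frac1n\}$ and let
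$\delta=\Delta/(6m)$. For $i=1,2$ the function
$\psi_i(\theta)=\theta+\mu(\{v:v(i)<\theta\})$ is increasing on
$\{0,\frac1n,\dots,1-\frac1n\}$, with values in $[0,2)$. Let $A_i$ consist of
the smallest element of each nonempty level set of
$\lfloor\psi_i/\delta\rfloor$. Then $|A_i|\le\min\{n,3/\delta\}$. If $x^-$
denotes $x\in P$ rounded down to $A=A_1\times A_2$, then
\begin{equation}\label{eq:coarse}
0\le r(x)-r(x^-)\le\delta,\qquad0\le F_\mu(x^-)-F_\mu(x)\le2\delta .
\end{equation}

For any distribution $\nu$ on $P$ and $Q=[a,a']\times[b,b']$ we have
$\square F_\nu(Q)=\nu([a,a')\times[b,b'))\ge0$. Give each elementary rectangle
of $A$ the weight $\omega=\square F_\mu+|\square f_\mu|$. Since $r$ is affine,
\begin{align*}
\square f_\mu(Q)=r(a,b)\,\square F_\mu(Q)
&+\tfrac{a'-a}{2}\big(F_\mu(a',b')-F_\mu(a',b)\big)\\
&+\tfrac{b'-b}{2}\big(F_\mu(a',b')-F_\mu(a,b')\big).
\end{align*}
Sum the absolute values of these three terms over the elementary rectangles. The
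first gives at most $1$. By the monotonicity of $F_\mu$, the other two telescope
along columns and rows, and give at most $\frac12$ each. The total weight is
therefore at most $3$.

Apply Lemma~\ref{lem:interp} with $g=\gap_\mu$ and $\lambda=2\Delta$. We obtain
a set $Z_\Delta$ of at most $360m^3/\Delta$ points, each with gap at most
$3m\Delta$.

\emph{All scales.} Let $Z$ be the union of the $m+1$ sets $Z_\Delta$, together
with a maximizer of $f_\mu$. It has $O(m^3n)$ points and total gap $O(m^5)$.

To verify \eqref{eq:test}, take any $\nu$, and let $h=F_\nu-F_\mu$ and
$\eta=\max_Z|h|$. Let $x$ be a maximizer of $f_\nu$ with $r(x)\ge0$. Then
$\gap_\mu(x)\le1$. Work at the smallest scale $\Delta$ with
$\gap_\mu(x)\le\Delta$. By \eqref{eq:coarse},
$f_\mu(x^-)\ge f_\mu(x)-\delta$, so $\gap_\mu(x^-)\le2\Delta$. Also
$\square h\ge-\square F_\mu\ge-\omega$. Lemma~\ref{lem:interp}(ii) and
\eqref{eq:coarse} give
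\[
F_\nu(x)\le F_\nu(x^-)\le F_\mu(x)+2\delta+m(6\eta+\delta)
\le F_\mu(x)+6m\eta+\Delta/2 .
\]
Multiplying by $r(x)\in[0,1]$ yields
$f_\nu^*\le f_\mu^*+6m\eta+\Delta/2-\gap_\mu(x)$. By the choice of $\Delta$,
either $\gap_\mu(x)>\Delta/2$ or $\Delta=1/n$. In both cases \eqref{eq:test}
holds with $L=6m$.

\emph{The tour.} We use the classical strip method \cite{Few55}. Let
$k=\lceil\sqrt{|Z|}\rceil$. Sort $Z$ by the first coordinate, and cut the list
into at most $k$ batches of at most $k$ points. Visit the batches in order, and
traverse each one by increasing second coordinate. The second coordinate
decreases only on leaving a batch, hence at most $k$ times. For any $\theta$, at
most one batch has first coordinates on both sides of $\theta$. The first
coordinate crosses $\theta$ downwards only inside that batch or on the step that
closes the tour, hence at most $k$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
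By Lemmas~\ref{lem:reduction} and~\ref{lem:test} there is an absolute constant
$C\ge1$ such that every integer $B\ge C(\tau+1)m^3n$ gives regret
\[
O\Big(\sqrt{m^3BT}+\big((\tau+1)m^5+\tau\sqrt{m^3n}\big)\frac TB+\frac Tn\Big).
\]
If $\tau=0$, let $n$ be the smallest power of two greater than $T^{1/3}$, and
let $B=\lceil Cm^3n\rceil$. If $\tau\ge1$, let $n$ be the smallest power of two
greater than $(T/\tau)^{2/7}$, and let $B=\lceil2C\tau m^3n^{3/2}\rceil$. In
both cases $B=\Theta(m^3T/n^2)$, the first term is $O(m^3T/n)$, and the second
is $O(m^2T/n)$. Since $m=O(\log T)$, the theorem follows.
\end{proof}

\subsection{Any number of prices}

For general $d$ we use a test set that is small but may have a large total gap.
It rests on a decomposition into boxes, in the spirit of \cite{CLM26a}.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Fix $\mu$ and let $\delta=1/(nm^d)$. A \emph{box} is a product of $d$ half-open
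dyadic subintervals of $[0,1)$, each of length at least $1/n$. Call it heavy if
its $\mu$-mass exceeds $\delta$, and light otherwise. Boxes of the same shape
are disjoint, so at most $(m+1)^d/\delta$ boxes are heavy. Let $\mathcal B$
consist of the heavy boxes and all boxes obtained by halving a heavy box in one
direction. Let $Z$ consist of a maximizer of $f_\mu$ and all corners of members
of $\mathcal B$ that lie in $P$. Then $|Z|\le q$ for an integer $q=O(m^{2d}n)$
that does not depend on $\mu$.

Take any $\nu$ and let $\eta=\max_Z|F_\nu-F_\mu|$. A corner outside $P$ has a
coordinate equal to $1$, so neither distribution has mass above it.
Inclusion--exclusion therefore gives $|\nu(Q)-\mu(Q)|\le2^d\eta$ for all
$Q\in\mathcal B$. Every light box lies in a light member of $\mathcal B$: double
its sides one at a time, and stop just before it becomes heavy. This must
happen, because $[0,1)^d$ is heavy. Hence $\nu(Q)-\mu(Q)\le2^d\eta+\delta$ for
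every box $Q$.

For $x\in P$, the set $\{v\in[0,1)^d:v\ge x\}$ is a disjoint union of at most
$m^d$ boxes. So $F_\nu\le F_\mu+(2m)^d\eta+1/n$ on $P$. Evaluating this at a
maximizer of $f_\nu$ with $r\ge0$ shows that $Z$ is a $(2m)^d$-test set. Its
total gap is at most $2q$, and every tour has crossing number at most $q$.

Apply Lemma~\ref{lem:reduction} with $B=(\tau+1)qn$. The regret is
$m^{O(d)}\cdot O(n\sqrt{\tau T})+O(T/n)$. Taking $n$ to be the smallest power of
two greater than $(T/\tau)^{1/4}$ completes the proof.
\end{proof}

\end{document}
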